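\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\title[Exact rate of the discretization error in Kalman filtering]
{Exact rate of the spatial discretization error in Kalman filtering
for a discrete-time wave equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[1]{\left\langle#1\right\rangle}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sX}{\mathcal{X}}
\newcommand{\sA}{\mathcal{A}}
\newcommand{\sB}{\mathcal{B}}
\newcommand{\sD}{\mathcal{D}}
\newcommand{\sE}{\mathcal{E}}
\newcommand{\sK}{\mathcal{K}}
\newcommand{\sM}{\mathcal{M}}
\newcommand{\sN}{\mathcal{N}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

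\begin{document}

\begin{abstract}
We determine the convergence rate of Aalto's reduced-order Kalman filter
for the one dimensional wave equation with piecewise linear elements and a
fixed implicit Euler time step $\tau$. The known bound for the long-time
mean square distance from the full Kalman estimate is $\mathcal{O}(h^2)$,
and simulations suggested $h^7$. We assume two outputs, input profiles that
are entire functions of exponential type, and a nondegeneracy condition,
and we verify these assumptions for Aalto's example. On the uniform mesh
with $N$ interior nodes the error is then $(\tau N)^{-2N}e^{o(N)}$. No
estimate with values in a deterministic subspace of the same dimension does
better than $(4\tau N/e)^{-2N}e^{o(N)}$, and the filter attains this bound
on the Chebyshev mesh. For the outputs of the example and arbitrary
profiles in $H^r$, $r=0,1,\dots$, we show that the rate is $h^{2r+2}$ and
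cannot be improved.
\end{abstract}

\maketitle

\section{Introduction}

In this paper, we ask how fast a reduced-order Kalman filter approaches the
full state filter when its finite element mesh is refined. The filter is
the one introduced by Aalto in \cite{Aalto}, and our aim is to obtain
matching upper and lower bounds for the wave equation on which it was
tested there.

The setting is the system
\begin{equation}\label{eq:system}
\begin{cases}
x_k=Ax_{k-1}+Bu_k,\\
y_k=Cx_k+w_k,\\
x_0\sim N(0,S_0)
\end{cases}
\end{equation}
on a real separable Hilbert space $\sX$, with bounded operators $A$, $B$,
and $C$. The variables $x_0$, $u_k\sim N(0,U)$ in $\R^q$, and
$w_k\sim N(0,R)$ in $\R^m$ are independent, and $U,R>0$. We always assume
that the spectral radius of $A$ is less than one and, as in
\cite[Theorem~4.1]{Aalto}, that
$S_0\le S:=\sum_{j\ge0}A^jBUB^*(A^*)^j$.

The full state Kalman estimate is $\hat x_k=\E(x_k\,|\,y_1,\dots,y_k)$. Given
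an orthogonal projection $\Pi$ of rank $n$, the filter of \cite{Aalto}
stores only
\begin{equation}\label{eq:filter}
\tilde x_0=0,\qquad \tilde x_k=\Pi\,\E(x_k\,|\,\tilde x_{k-1},y_k),
\end{equation}
and returns the estimate $Q_k\tilde x_k:=\E(x_k\,|\,\tilde x_k)$. Its
\emph{discretization error} is
\[
\sE(\Pi):=\limsup_{k\to\infty}\E\norm{Q_k\tilde x_k-\hat x_k}^2 .
\]
We compare this with
\[
\sE_n^*:=\inf\ \liminf_{k\to\infty}\E\norm{\check x_k-\hat x_k}^2 ,
\]
where the infimum is over all sequences of random variables such that each
$\check x_k$ takes values in a deterministic subspace of dimension at most
$n$. The subspace may depend on $k$, and $\check x_k$ need not be linear or
recursive. Clearly $\sE_n^*\le\sE(\Pi)$.

For a state that is bounded in mean square in a smoother space $\sX_1$,
\cite[Theorem~4.1]{Aalto} gives
$\sE(\Pi)=\mathcal{O}(\norm{I-\Pi}_{\mathcal{L}(\sX_1,\sX)}^2)$. The example
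in \cite[Section~5]{Aalto} is a damped string with three inputs and two
outputs, discretized by the implicit Euler method and by piecewise linear
elements of width $h$. There the theorem gives $\mathcal{O}(h^2)$, whereas a
regression on the computed errors gave $86.8\,h^{7.06}$.

We show that in this example the error follows no power law. Let $\tau$ be
the time step and $N$ the number of interior nodes, so that $n=2N$. As
$N\to\infty$ with $\tau$ fixed,
\begin{equation}\label{eq:rates}
\sE(\Pi_{\rm uniform})=\Big(\frac{1}{\tau N}\Big)^{2N}e^{o(N)},
\qquad
\sE_{2N}^*=\Big(\frac{e}{4\tau N}\Big)^{2N}e^{o(N)} .
\end{equation}
The second rate is attained by the same filter, with the same elements, on
the Chebyshev mesh. Thus the lowest order elements already give an
estimator that is optimal for its dimension up to a factor $e^{o(N)}$, and
equal spacing of the nodes costs the factor $(4/e)^{2N}$. We obtain the rate
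for every mesh, and for every choice of input profiles of exponential type
and of two outputs that satisfies a nondegeneracy condition. If the profiles
are only known to lie in $H_0^1$, which is all that \cite{Aalto} uses about
them, then for the outputs of the example $h^2$ can be improved to $h^4$ and
no further.

The paper proceeds as follows. In Section~\ref{sec:discard}, we bound
$\sE(\Pi)$ from both sides, for a general system \eqref{eq:system}, in terms
of the random variables that the filter discards. No convergence of the
reduced-order gains is needed. In Section~\ref{sec:wave}, we show that for
the wave equation a linear combination of past outputs can be recovered
from the boundary derivatives of its covariance with the state. The two main
theorems are proved in Section~\ref{sec:error}, and in
Section~\ref{sec:example} we check the assumptions for the data of
\cite{Aalto}.

We know of no earlier lower bound for $\sE(\Pi)$ and of no improvement of
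the bound in \cite{Aalto}. Other reduced filters are analyzed by Germani
\emph{et al.}\ in \cite{Germani} (Galerkin approximation), by Bernstein and
Hyland in \cite{BH} (optimal projections), and by Majda and Tong in
\cite{MT} (two-scale reductions). Post-processing is known to raise the
order of finite element methods for waves; Geevers \cite{Geevers}, for
example, doubles it. Superpolynomial decay of Hankel singular values is
proved for analytic systems by Opmeer in \cite{Opmeer}, and for the sharp
asymptotics of widths of classes of holomorphic functions we refer to
Bandtlow and Nivoche \cite{BN}. These two papers concern the best subspace,
and so they are relatives of $\sE_n^*$. They do not treat a recursion such
as \eqref{eq:filter}, in which $\Pi$ is prescribed.

Several of our tools are classical. Measuring an error on the null space of
the available information is the basic principle of optimal recovery
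\cite{MR,Binev}, and it is commonly combined with estimates for functions
with many zeros \cite{NWW}. The weighting argument in Lemma~\ref{lem:loss}
is that of Combes and Thomas \cite{CT}. The boundary series of
Section~\ref{sec:wave} is modelled on Lidstone series \cite{Widder}.

\subsubsection*{Notation}

We write $\ell^2$ for the space of square summable sequences
$a=(a_j)_{j\ge0}$ in $\R^m$, and $a(\lambda)=\sum_ja_j\lambda^j$. The
supremum norm on $[0,1]$ is $\norm{\cdot}_\infty$; for a pair of functions
it is the larger of the two norms. The letter $c$ denotes a positive
constant that may change from line to line. It may depend on the system and
on parameters that have been fixed, but not on $k$, $n$, $\Pi$, or $a$.
Spaces are complexified in spectral arguments. Results of \cite{Aalto} are
numbered as in the arXiv version.

\section{The discarded variables}\label{sec:discard}

Fix $\rho\in(0,1)$ with $\norm{A^j}\le c\rho^j$, and let $r_0$ be the
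smallest eigenvalue of $R$. The covariance $S_k$ of $x_k$ satisfies
$S-S_k=A^k(S-S_0)(A^*)^k\ge0$. Let $Y_k=(y_k,y_{k-1},\dots,y_1)$, with
blocks numbered from $0$. Its covariance $\Sigma_k$ satisfies
\begin{equation}\label{eq:Sigma}
r_0I\le\Sigma_k\le cI,\qquad \norm{(\Sigma_k)_{ij}}\le c\rho^{|i-j|}.
\end{equation}
For $a\in\ell^2$, put $\ip{a,Y_k}=\sum_{j<k}a_j^\top y_{k-j}$ and
\[
\Gamma_ka:=\E\big(x_k\ip{a,Y_k}\big)=\sum_{j<k}A^jS_{k-j}C^*a_j,
\qquad
\Gamma a:=\sum_{j\ge0}A^jSC^*a_j .
\]
The operator $\Gamma:\ell^2\to\sX$ is compact, and $\Gamma_k\to\Gamma$ in
norm.

We describe \eqref{eq:filter} by subspaces of the Hilbert space of square
integrable scalar random variables. Let $\sM_k$ be the span of the
coordinates of $\tilde x_k$, and let $\sN_k$ be the span of $\sM_{k-1}$ and
the coordinates of $y_k$. Then $\sM_k\subset\sN_k$, and we call
$\sD_k:=\sN_k\ominus\sM_k$ the space of \emph{discarded variables}. Its
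dimension is at most $n+m$. For $d\in\sN_k$ we have
$\E(\tilde x_kd)=\Pi\,\E(x_kd)$, and therefore
\begin{equation}\label{eq:null}
\Pi\,\E(x_kd)=0\qquad\text{for all }d\in\sD_k .
\end{equation}
Let $M_k$ be the covariance of
$\E(x_k\,|\,\tilde x_{k-1},y_k)-Q_k\tilde x_k$. This is the additional term
in the Riccati equation of \cite[Section~3]{Aalto}. If $\{d_i\}$ is an
orthonormal basis of $\sD_k$, then
\begin{equation}\label{eq:trM}
\tr M_k=\sum_i\norm{\E(x_kd_i)}^2 .
\end{equation}

The upper bound in the next lemma is a variant of the perturbation estimate
in \cite[Section~4]{Aalto}. We need it without any smallness assumption on
$I-\Pi$.

\begin{lemma}\label{lem:loss}
For every $\Pi$,
\[
\limsup_{k\to\infty}\tr M_k\le\sE(\Pi)\le c\limsup_{k\to\infty}\tr M_k .
\]
\end{lemma}

\begin{proof}
Let $\Delta_k$ be the covariance of $\hat x_k-Q_k\tilde x_k$. By
orthogonality, $\Delta_k-M_k$ is the covariance of
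$\hat x_k-\E(\hat x_k\,|\,\tilde x_{k-1},y_k)$. This gives the first
inequality. Write the full state filter as
\begin{equation}\label{eq:KF}
\hat x_k=\Phi_k\hat x_{k-1}+K_ky_k,\qquad \Phi_k=(I-K_kC)A .
\end{equation}
The conditional expectation estimates $\hat x_k$ at least as well as
$\Phi_kQ_{k-1}\tilde x_{k-1}+K_ky_k$ does. Hence
$\Delta_k\le\Phi_k\Delta_{k-1}\Phi_k^*+M_k$. Since $\Delta_0=0$,
\[
\tr\Delta_k\le\sum_{j=1}^k\norm{\Phi_k\cdots\Phi_{j+1}}^2\tr M_j .
\]
As $\tr M_j\le\tr S$, it suffices to find $\theta<1$ with
$\norm{\Phi_k\cdots\Phi_{j+1}}\le c\theta^{k-j}$.

By \eqref{eq:Sigma}, conjugation with the block diagonal matrix
$\operatorname{diag}(\theta^{\pm i}I)$ changes $\Sigma_k$ by a matrix of
norm at most $c\sum_{l\ge1}\rho^l(\theta^{-l}-1)$. Choose
$\theta\in(\rho,1)$ so that this is at most $r_0/2$. The conjugated matrices
then have inverses of norm at most $2/r_0$, and so
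$\norm{(\Sigma_k^{-1})_{il}}\le c\theta^{|i-l|}$.

Since $Y_k$ is nondegenerate, the linear map from data to estimate defined
by \eqref{eq:KF} is $\Gamma_k\Sigma_k^{-1}$. For $f\in\sX$, apply it to the
deterministic data $y_i=0$ for $i\le j$ and $y_i=CA^{i-j}f$ for $i>j$. By
induction in \eqref{eq:KF}, the result is
$A^{k-j}f-\Phi_k\cdots\Phi_{j+1}f$. With $t=k-j$ we get
\[
\norm{\Phi_k\cdots\Phi_{j+1}}\le c\rho^t
+c\sum_{i\ge0}\sum_{l=0}^{t-1}\rho^i\theta^{|i-l|}\rho^{t-l}\le c\theta^t,
\]
because each summand is at most $\theta^t(\rho/\theta)^{i+t-l}$.
\end{proof}

We can now remove the filter from the problem. Define
\[
\sK:=\{a\in\ell^2:\ \norm a\le1,\ \Pi\Gamma a=0\}.
\]
Part (ii) below is the source of the lower bound for a given mesh. It rests
on the fact that $n$ stored variables cannot span more than $n$ recent
output coordinates, so that something recent has to be discarded.

\begin{proposition}\label{prop:reduction}
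Let $\Pi$ have rank $n\ge2$.
\begin{itemize}
\item[(i)] $\sE(\Pi)\le cn\sup_{a\in\sK}\norm{\Gamma a}^2$.
\item[(ii)] There are $a\in\sK$ and $j\le n/m+c\log n$ such that
$|a_j|\ge1/(cn)$ and $\norm{\Gamma a}^2\le r_0\,\sE(\Pi)$.
\item[(iii)] Every subspace of $\ell^2$ of dimension $n+1$ contains a unit
vector $a$ with $\norm{\Gamma a}^2\le\sE_n^*\sup_k\norm{\Sigma_k}$.
\end{itemize}
\end{proposition}

\begin{proof}
For a unit vector $d\in\sD_k$, write $\sqrt{r_0}\,d=\ip{a^{(k)},Y_k}$ with
$a^{(k)}_j=0$ for $j\ge k$. By \eqref{eq:Sigma}--\eqref{eq:trM},
\begin{equation}\label{eq:ak}
\|a^{(k)}\|\le1,\quad \Pi\Gamma_ka^{(k)}=0,\quad
\|\Gamma_ka^{(k)}\|^2=r_0\norm{\E(x_kd)}^2\le r_0\tr M_k .
\end{equation}
Any sequence of such vectors with $k\to\infty$ has a subsequence that
converges weakly, and thus in each coordinate, to some $a$. Along it,
$\Gamma_ka^{(k)}\to\Gamma a$ in norm, so $a\in\sK$.

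(i): If $M_k\ne0$, we can choose $d$ with
$\norm{\E(x_kd)}^2\ge\tr M_k/(n+m)$. Pass to the limit along a sequence
realizing $\limsup_k\tr M_k$, and use Lemma~\ref{lem:loss}.

(ii): Let $J=\lfloor n/m\rfloor+1$ and $k\ge J$, and let $\eta$ run over the
$mJ$ coordinates of $y_{k-J+1},\dots,y_k$. Since $mJ>n\ge\dim\sM_k$, some
combination of them with a unit coefficient vector is orthogonal to $\sM_k$.
Its variance is at least $r_0$. By the Cauchy--Schwarz inequality,
\[
\sum_\eta\dist(\eta,\sM_k)^2\ge r_0 .
\]
If $P_i$ is the orthogonal projection onto $\sD_i$, then
\[
\dist(\eta,\sM_i)^2=\dist(\eta,\sN_i)^2+\norm{P_i\eta}^2
\le\dist(\eta,\sM_{i-1})^2+\norm{P_i\eta}^2 .
\]
A coordinate $\eta$ of $y_t$ belongs to $\sN_t$, so for it
$\dist(\eta,\sM_k)^2\le\sum_{i=t}^k\norm{P_i\eta}^2$. Altogether there are
at most $mJ^2$ such terms. Hence there are $k-J<t\le i\le k$ and a unit
vector $d\in\sD_i$ with $|\E(y_td)|\ge\sqrt{r_0/m}/J$. The corresponding
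sequence $a^{(i)}$ satisfies
\[
\frac{r_0}{\sqrt m\,J}\le\big|(\Sigma_ia^{(i)})_{i-t}\big|
\le c\sum_{j\ge0}\rho^{|j-(i-t)|}\,|a^{(i)}_j| .
\]
Here $i-t\le n/m$. If $c'$ is a large enough constant, the terms with
$j>n/m+c'\log n$ contribute at most half of the left hand side. Thus
$|a_j^{(i)}|\ge1/(cn)$ for some $j\le n/m+c'\log n$. Let $k\to\infty$, and
use \eqref{eq:ak} and Lemma~\ref{lem:loss}.

(iii): Let $\check\Pi_k$ be the orthogonal projection onto a subspace of
dimension at most $n$ that contains $\check x_k$. The given subspace of
$\ell^2$ contains a unit vector $a$, depending on $k$, with
$\check\Pi_k\Gamma_ka=0$. Then
\[
\Gamma_ka=(I-\check\Pi_k)\,\E\big((\hat x_k-\check x_k)\ip{a,Y_k}\big),
\]
and so $\norm{\Gamma_ka}^2\le\norm{\Sigma_k}\,\E\norm{\hat x_k-\check x_k}^2$.
Since $\Gamma_k\to\Gamma$, the claim holds for a unit vector of the subspace
that minimizes $\norm{\Gamma a}$.
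\end{proof}

\section{The wave equation and its boundary series}\label{sec:wave}

From now on the system comes from $z_{tt}+\epsilon z_t=z_{\xi\xi}$ on
$[0,1]$ with Dirichlet conditions, where $\epsilon\ge0$. As in
\cite[Section~5]{Aalto}, let $\sX=H_0^1\times L^2$ with
$\norm{(z,v)}^2=\norm{z'}_{L^2}^2+\norm v_{L^2}^2$, let
$\sA(z,v)=(v,z''-\epsilon v)$ on $(H^2\cap H_0^1)\times H_0^1$, and set
\begin{equation}\label{eq:wave}
A=(I-\tau\sA)^{-1},\qquad Bu=\Big(0,\sum_{i=1}^qu_ib_i\Big).
\end{equation}
Here $\tau>0$, and the real functions $b_i\in L^2$ are the \emph{input
profiles}. We relate the complex variables $\lambda$, $s$, and $\mu$ by
\[
s=(1-1/\lambda)/\tau,\qquad \mu=s^2+\epsilon s .
\]
The operator $A$ is a compact contraction. It is the orthogonal sum of
invertible $2\times2$ \emph{blocks} $A_l$, $l\ge1$, acting on pairs of
multiples of $\sin l\pi\xi$. The eigenvalues of $A_l$ are given by
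$\mu=-l^2\pi^2$. They have $\operatorname{Re}s\le0$ and $s\ne0$, so the
spectral radius of $A$ is less than one.

A \emph{mesh} is a set of nodes $0=\xi_0<\xi_1<\dots<\xi_{N+1}=1$. Let
$V\subset H_0^1$ be its space of continuous piecewise linear functions, and
let $\Pi$ be the orthogonal projection of $\sX$ onto $V\times V$. We write
\[
p:=N+2,\qquad \omega(\xi):=\prod_{i=0}^{N+1}(\xi-\xi_i).
\]
To $f=(z,v)\in\sX$ we associate the pair $\varphi=(z,\zeta)$, where
$\zeta''=v$ and $\zeta(0)=\zeta(1)=0$. Integration by parts shows that
$\Pi f=0$ exactly when $z$ and $\zeta$ are orthogonal to $V$ in $H_0^1$.
The $H_0^1$-projection onto $V$ is nodal interpolation, and so
\begin{equation}\label{eq:zeros}
\Pi f=0\quad\Longleftrightarrow\quad
\varphi(\xi_0)=\dots=\varphi(\xi_{N+1})=0 .
\end{equation}
For smooth $f$ we have
\begin{equation}\label{eq:norms}
\norm\varphi_\infty\le\norm f\le\sqrt2\,\norm{\varphi''}_\infty ,
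\end{equation}
and for $\sigma\ge1$ we define
\[
|f|_{\sigma,l}:=\max_{0\le k\le l}\sigma^{-k}\|\varphi^{(k)}\|_\infty,
\qquad |f|_\sigma:=\sup_l|f|_{\sigma,l}.
\]
Let $\sB_\sigma$ be the Banach space of smooth $f\in\sX$ with
$|f|_\sigma<\infty$. An equivalent norm on it is
$\sup_k\sigma^{-k}(\|z^{(k)}\|_\infty+\|v^{(k)}\|_\infty)$.

\begin{lemma}\label{lem:forward}
Let $\sigma\ge1$ and $1<\gamma<\tau(\sigma-\epsilon)-1$. If $(f_j)$ is a
bounded sequence in $\sB_\sigma$, then $f=\sum_{j\ge0}A^jf_j$ converges in
$\sB_\sigma$, and
\[
|f|_\sigma\le c\norm f+c\sum_{j\ge0}\gamma^{-j}|f_j|_\sigma .
\]
\end{lemma}

\begin{proof}
After increasing $\gamma$ slightly, we may assume that $A$ has no eigenvalue
on the circle $|\lambda|=1/\gamma$. For $|\lambda|\ge1/\gamma$ we have
$|s|\le(1+\gamma)/\tau<\sigma-\epsilon$, and thus
$|\mu|\le\vartheta\sigma^2$ with a fixed $\vartheta<1$. On the circle,
\[
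(\lambda-A)^{-1}=\lambda^{-1}+\tau^{-1}\lambda^{-2}(s-\sA)^{-1}.
\]
For $g=(z_0,v_0)\in\sB_\sigma$ we have $(s-\sA)^{-1}g=(z,sz-z_0)$, where
\[
z''=\mu z-v_0-(s+\epsilon)z_0 .
\]
Put $t_k=\sigma^{-k}\|z^{(k)}\|_\infty$. The resolvent is bounded on $\sX$,
uniformly on the circle, so $t_0\le c|g|_\sigma$. The equation and
$\norm{z'}_\infty\le\norm{z''}_\infty$ give $t_1\le c|g|_\sigma$.
Differentiating the equation gives $t_{k+2}\le\vartheta t_k+c|g|_\sigma$.
Hence $(\lambda-A)^{-1}$ is bounded on $\sB_\sigma$, uniformly on the circle.
By the resolvent identity it is also continuous there.

Let $P$ be the Riesz projection for the eigenvalues outside the circle. Then
\[
A^j(I-P)=\frac1{2\pi i}\oint_{|\lambda|=1/\gamma}
\lambda^j(\lambda-A)^{-1}\,d\lambda
\]
has norm at most $c\gamma^{-j}$ on $\sB_\sigma$. The range of $P$ lies in the
sum of the blocks with $l\pi<\sigma$, which is a finite dimensional subspace
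of $\sB_\sigma$. So $P$ is bounded from $\sX$ to $\sB_\sigma$, and the claim
follows from $f=Pf+\sum_jA^j(I-P)f_j$.
\end{proof}

Next we seek an inequality in the opposite direction. For any pair of smooth
functions, with no boundary conditions imposed, put
\[
T(z,v):=\big(z-\tau v,\ (1+\tau\epsilon)v-\tau z''\big),\qquad
\beta(z,v):=(z(0),z(1))^\top .
\]
Let $\nu_l(z,v)$ be the largest of the numbers
$\sigma^{-k}\|z^{(k)}\|_\infty$, $0\le k\le l$, and
$\sigma^{-k}\|v^{(k-1)}\|_\infty$, $1\le k\le l$. The definition of $T$ gives
\begin{equation}\label{eq:nu}
\nu_l(Tf)\le\gamma_+\nu_{l+1}(f),\qquad
\gamma_+:=1+\tau(\sigma+\epsilon).
\end{equation}
For $f\in\sB_\sigma$ we have $\nu_l(f)\le\sigma|f|_{\sigma,l+1}$, and hence
\begin{equation}\label{eq:trace}
|\beta T^lf|\le c\,\gamma_+^l\,|f|_{\sigma,l+1}.
\end{equation}
Thus the \emph{boundary series}
\[
\Theta f(\lambda):=\sum_{l\ge0}\lambda^l\beta T^lf
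\]
converges near $\lambda=0$, and each of its coefficients is continuous on
$\sB_\sigma$. Since $\beta A=0$ and $TA=I$, we have
\begin{equation}\label{eq:shift}
\Theta(Af)(\lambda)=\lambda\,\Theta f(\lambda).
\end{equation}

Suppose that $m=2$ and that the profiles are entire functions of exponential
type. Then $\|b_i^{(k)}\|_\infty\le c\sigma^k$ for large $\sigma$, so the
columns of $B$ lie in $\sB_\sigma$. Applying $\Theta$ to each column, we
define the $2\times2$ matrix function
\begin{equation}\label{eq:H}
H(\lambda):=\Theta B(\lambda)\,U\,W(\lambda)^\top,\qquad
W(\lambda):=C(I-\lambda A)^{-1}B .
\end{equation}
It is holomorphic near $\lambda=0$.

\begin{lemma}\label{lem:two}
Assume that $m=2$, that the profiles are entire of exponential type, and
that $\det H\not\equiv0$. There is an integer $\kappa\ge2$ with the following
property. For every $\delta\in(0,1)$ and every sufficiently large $\sigma$
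there is $c$ such that, for all $a\in\ell^2$ and $j\ge0$,
\begin{align}
|\Gamma a|_\sigma&\le c\norm{\Gamma a}
+c\sum_{i\ge0}(e^{-\delta}\tau\sigma)^{-i}|a_i|<\infty,\label{eq:F}\\
|a_j|&\le c\,(e^{\delta}\tau\sigma)^j\,|\Gamma a|_{\sigma,j+\kappa}.
\label{eq:I}
\end{align}
\end{lemma}

\begin{proof}
For large $\sigma$, Lemma~\ref{lem:forward} applies with
$\gamma=e^{-\delta}\tau\sigma$. It shows first that the columns of
\begin{equation}\label{eq:SC}
SC^*=\sum_{j\ge0}A^jBU(CA^jB)^\top
\end{equation}
lie in $\sB_\sigma$, and then that \eqref{eq:F} holds. The series for $SC^*$
and $\Gamma a$ converge in $\sB_\sigma$. So \eqref{eq:shift} gives
$\Theta(SC^*)=H$ and
\[
\Theta(\Gamma a)(\lambda)=H(\lambda)\,a(\lambda).
\]
The inverse of $H$ is meromorphic near zero, say
$H(\lambda)^{-1}=\sum_{i>-\kappa}Z_i\lambda^i$ with
$\norm{Z_i}\le c\gamma_0^i$. Comparing coefficients and using
\eqref{eq:trace}, we get
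\[
|a_j|=\Big|\sum_{l=0}^{j+\kappa-1}Z_{j-l}\,\beta T^l\Gamma a\Big|
\le c\,|\Gamma a|_{\sigma,j+\kappa}
\sum_{l=0}^{j+\kappa-1}\gamma_0^{j-l}\gamma_+^l .
\]
For large $\sigma$ we have $2\gamma_0\le\gamma_+\le e^\delta\tau\sigma$, and
\eqref{eq:I} follows.
\end{proof}

\section{Error analysis}\label{sec:error}

We prove two theorems. The first gives the exact rate for profiles of
exponential type. The second gives the best rate that holds for all profiles
in a Sobolev space. The polynomial inequalities that we use are collected in
the Appendix.

\begin{theorem}\label{thm:main}
Consider the system \eqref{eq:system}, \eqref{eq:wave} with fixed $\tau>0$
and $\epsilon\ge0$, and with $S_0\le S$. Suppose that
\begin{itemize}
\item[(i)] the profiles $b_i$ are entire functions of exponential type;
\item[(ii)] there are two outputs, and $\det H\not\equiv0$ for the function
$H$ in \eqref{eq:H}.
\end{itemize}
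Then, as $N\to\infty$, uniformly over all meshes with $N$ interior nodes,
\begin{equation}\label{eq:main}
\sE(\Pi)=\left(\frac{\norm\omega_\infty}{\tau^NN!}\right)^{2}e^{o(N)},
\qquad\text{and}\qquad
\sE_{2N}^*=\left(\frac{4^{-N}}{\tau^NN!}\right)^{2}e^{o(N)} .
\end{equation}
In particular \eqref{eq:rates} holds, and $\sE(\Pi)=\sE^*_{2N}\,e^{o(N)}$ on
the Chebyshev mesh $\xi_i=\sin^2\frac{i\pi}{2N+2}$.
\end{theorem}

\begin{proof}
Fix $\delta\in(0,1)$. Fix also $\sigma$ so large that
$e^{-\delta}\tau\sigma\ge2$ and that Lemma~\ref{lem:two} applies to $\sigma$
and to all larger values. Below, the constants, the terms $o(N)$, and the
thresholds for $N$ may depend on $\delta$, but not on the mesh.

\smallskip\noindent\emph{The upper bound.}
Let $a\in\sK$ and $f=\Gamma a$. By \eqref{eq:zeros}, both components of
$\varphi$ have $p$ zeros. Lemma~\ref{lem:poly}(i) gives
$\|\varphi^{(k)}\|_\infty\le\sigma^p|f|_\sigma/(p-k)!$ for $k\le p$.
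Therefore
\begin{equation}\label{eq:schwarz}
\norm f\le\frac{\sqrt2\,\sigma^p}{N!}|f|_\sigma,
\qquad
|f|_{\sigma'}\le e^{\sigma'}\Big(\frac\sigma{\sigma'}\Big)^p|f|_\sigma
\quad\text{for }\sigma'\ge\sigma .
\end{equation}
In the second inequality we used $(\sigma')^{p-k}/(p-k)!\le e^{\sigma'}$ for
$k\le p$, and $(\sigma/\sigma')^k\le(\sigma/\sigma')^p$ for $k>p$.

Choose $\eta\in(0,1)$ with $(\tau\sigma)^\eta\le e^\delta$, and take
$\sigma'=e^{3/\eta}\sigma$. For $j\le(1-\eta)N$, inequality \eqref{eq:I} at
$\sigma'$ and \eqref{eq:schwarz} give
\[
(e^{-\delta}\tau\sigma)^{-j}|a_j|
\le c\,e^{2\delta j}e^{-3(p-j)/\eta}|f|_\sigma\le c\,e^{-N}|f|_\sigma .
\]
For larger $j$ we use $|a_j|\le1$. Inserting these bounds in \eqref{eq:F}
yields
\[
|f|_\sigma\le c\Big(\frac{\sigma^N}{N!}+Ne^{-N}\Big)|f|_\sigma
+c\,(e^{-\delta}\tau\sigma)^{-(1-\eta)N}.
\]
Since $|f|_\sigma$ is finite, the first term can be absorbed for large $N$.
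We obtain
\begin{equation}\label{eq:boot}
\sigma^N|f|_\sigma\le c\,\tau^{-N}e^{2\delta N}.
\end{equation}

Now $\varphi=\omega\psi$, where $\psi(\xi)$ is the divided difference
$\varphi[\xi_0,\dots,\xi_{N+1},\xi]$. It satisfies
$\|\psi^{(i)}\|_\infty\le i!\,\|\varphi^{(p+i)}\|_\infty/(p+i)!$. Markov's
inequality gives $\|\omega^{(i)}\|_\infty\le(2p^2)^i\norm\omega_\infty$.
By \eqref{eq:norms}, the Leibniz rule, and \eqref{eq:boot},
\[
\norm f\le cN^4\,\frac{\norm\omega_\infty}{\tau^NN!}\,e^{2\delta N}.
\]
As $\delta$ is arbitrary, Proposition~\ref{prop:reduction}(i) gives the upper
bound for $\sE(\Pi)$ in \eqref{eq:main}.

\smallskip\noindent\emph{The lower bounds.}
We treat both at once. In Case~1, take $a$ from
Proposition~\ref{prop:reduction}(ii), and put $\Omega=\norm\omega_\infty$.
In Case~2, take $a$ from Proposition~\ref{prop:reduction}(iii), applied to a
subspace of sequences supported in $0\le j\le N$, and put $\Omega=4^{-N}$.
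This is possible because such sequences form a space of dimension
$2N+2>n+1$. It suffices to bound $f=\Gamma a$ from below.

In both cases $\norm a\le1$, so $|f|_\sigma\le c$ by \eqref{eq:F}. Also,
there is an integer $J\ge p$, depending only on $N$ and the system, such
that $J=N+\mathcal{O}(\log N)$ and $|a_j|\ge1/(cN)$ for some $j\le J-\kappa$.
Define the norm
\[
[g]:=\max_{0\le k\le J}\sigma^{J-k}\|g^{(k)}\|_\infty .
\]
By \eqref{eq:I}, $1/(cN)\le c\,(e^\delta\tau)^J[\varphi]$. Hence, for large
$N$,
\begin{equation}\label{eq:large}
[\varphi]\ge2\,\tau^{-N}e^{-2\delta N}.
\end{equation}

Put $L=\lceil N/\sqrt{\log N}\,\rceil$ and $D=J+L$. Let $g$ be the pair of
polynomials of degree less than $D$ that interpolates $\varphi$ at $D$
distinct points of $[0,1]$. In Case~1 we include the mesh nodes among these
points. Lemma~\ref{lem:poly}(i) gives
$\|(\varphi-g)^{(k)}\|_\infty\le c\sigma^D/(D-k)!$ for $k\le D$, and so
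\begin{equation}\label{eq:remainder}
[\varphi-g]\le\frac{c\,\sigma^{2D}}{L!},\qquad
\norm{\varphi-g}_\infty\le\frac{c\,\sigma^{D}}{N!\,L!}.
\end{equation}
Since $\log L!\sim N\sqrt{\log N}$, the number $\sigma^{2D}/L!$ tends to zero
faster than any exponential in $N$. Thus \eqref{eq:large} gives
$[g]\ge\tau^{-N}e^{-2\delta N}$ for large $N$.

For $k\le J$ we have $(D-k)!\ge(J-k)!\,L!$. Since $L=o(N)$, it follows that
\begin{equation}\label{eq:factorial}
\sigma^{J-k}\frac{D!}{(D-k)!}\le e^\sigma J!\binom DL=N!\,e^{o(N)}.
\end{equation}
In Case~2, Lemma~\ref{lem:poly}(ii) with $\chi=1$ and \eqref{eq:factorial}
give $[g]\le4^NN!\,e^{o(N)}\norm g_\infty$. In Case~1, \eqref{eq:zeros} shows
that $g=\omega g_1$ with $\deg g_1\le D-p=o(N)$. We apply
Lemma~\ref{lem:poly}(ii) with $\chi=\omega$, and then
Lemma~\ref{lem:poly}(iii) with $t=(D-p)/N$, to each component. This gives
\[
[g]\le N!\,e^{o(N)}\norm{g_1}_\infty
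\le N!\,e^{o(N)}\norm g_\infty/\norm\omega_\infty .
\]
In both cases, therefore,
\[
\norm g_\infty\ge\frac{\Omega}{\tau^NN!}\,e^{-2\delta N-o(N)} .
\]
By Chebyshev's theorem on monic polynomials, $\Omega\ge4^{-p}$. So the second
bound in \eqref{eq:remainder} is negligible in comparison, and
$\norm f\ge\norm\varphi_\infty\ge\frac12\norm g_\infty$ for large $N$. As
$\delta$ is arbitrary, both lower bounds in \eqref{eq:main} follow.

\smallskip\noindent\emph{The two meshes.}
Let $\mathsf t_l$ be the Chebyshev polynomial of degree $l$ for $[0,1]$. On
the Chebyshev mesh, $\omega=2\cdot4^{-p}(\mathsf t_p-\mathsf t_{p-2})$, so
$\norm\omega_\infty\le4^{1-p}$. Together with $\sE^*_{2N}\le\sE(\Pi)$, this
gives the remaining upper bound in \eqref{eq:main}. On the uniform mesh with
$h=1/(N+1)$,
\[
\tfrac14N!\,h^p\le|\omega(h/2)|\le\norm\omega_\infty\le(N+1)!\,h^p .
\]
Now \eqref{eq:rates} follows from Stirling's formula.
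\end{proof}

\begin{remark}
Under the assumptions of Theorem~\ref{thm:main}, the damping, the noise
covariances, the profiles, and the output operator affect only the factor
$e^{o(N)}$. Moreover, $\norm\omega_\infty\le1$ for every mesh. So
$\log\sE(\Pi)=-2N\log N+\mathcal{O}(N)$ even if the largest cell does not
shrink, in which case $\Pi$ does not approximate the identity.
\end{remark}

The next theorem shows that assumption (i) cannot be replaced by any finite
amount of smoothness if one wants more than an algebraic rate for all
profiles.

\begin{theorem}\label{thm:sobolev}
Consider the system \eqref{eq:system}, \eqref{eq:wave} with $S_0\le S$ and
with the position outputs $C(z,v)=(\ip{c_l,z}_{L^2})_{l=1}^m$, where
$c_l\in L^2$. Let $r\ge0$ be an integer, and use the uniform mesh with
$h=1/(N+1)$.
\begin{itemize}
\item[(i)] If all $b_i\in H^r(0,1)$, then $\sE(\Pi)\le c\,h^{2r+2}$.
\item[(ii)] Suppose that $\ip{c_1,\sin\pi\xi}_{L^2}\ne0$ and $q=U=1$. For
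every positive sequence $\varepsilon_N\to0$ there is a profile
$b\in H^r(0,1)$, vanishing at both endpoints if $r\ge1$, such that
$\sE(\Pi)\ge\varepsilon_Nh^{2r+2}$ for infinitely many $N$.
\end{itemize}
\end{theorem}

\begin{proof}
(i): Since $\sE(\Pi)\le\tr S$, we may assume $N>r$. Put
$\sX^j=(H^{j+1}\cap H_0^1)\times H^j$ for $j\ge0$. We have
$A(z_0,v_0)=(z,(z-z_0)/\tau)$, where
\[
(1+\tau\epsilon)z-\tau^2z''=(1+\tau\epsilon)z_0+\tau v_0 .
\]
So $A$ is bounded from $\sX^j$ to $\sX^{j+1}$. It follows that $A^jB$ maps
into $\sX^{r+1}$ for $j\ge1$, and that
$\norm{A^j}_{\mathcal{L}(\sX,\sX^{r+1})}\le c\rho^j$ for $j>r$. Hence
$\E\norm{Ax_{k-1}}_{\sX^{r+1}}^2\le c$ for $k>r$.

Let $f\in\sX^{r+1}$ with $\Pi f=0$. By \eqref{eq:zeros} and Rolle's theorem,
each of $z',\dots,z^{(r+1)}$ and $\zeta'',\dots,\zeta^{(r+2)}$ has a zero in
every union of $r+2$ consecutive cells. By Poincar\'e's inequality, the
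$L^2$-norm of each of these functions is at most $ch$ times that of its
derivative. Thus $\norm f\le ch^{r+1}\norm f_{\sX^{r+1}}$.

Since $CB=0$, the input $u_k$ is independent of $Y_k$. Therefore
$\E(x_kd)=\E(Ax_{k-1}d)$ for $d\in\sD_k$. By \eqref{eq:null},
\eqref{eq:trM}, and Bessel's inequality,
\[
\tr M_k\le ch^{2r+2}\sum_i\norm{\E(Ax_{k-1}d_i)}^2_{\sX^{r+1}}
\le ch^{2r+2}\,\E\norm{Ax_{k-1}}^2_{\sX^{r+1}} .
\]
Lemma~\ref{lem:loss} now gives the claim.

(ii): We take
\[
b(\xi)=\sin\pi\xi+\alpha\sum_{i\ge2}2^{-i}\,l_i^{-r}\sin l_i\pi\xi ,
\]
where $0<\alpha\le1$, $l_1=1$, and each $l_{i+1}$ is a proper multiple of
$l_i$, to be chosen. The series converges in $H^r$. Since
$\norm b_{L^2}\le1$, the number $\sup_k\norm{\Sigma_k}$ has a bound that does
not depend on the frequencies $l_i$.

Let $C_1$ be the first row of $C$, and put
$w(\lambda)=C_1A(I-\lambda A)^{-1}B$. By \eqref{eq:SC} and $CB=0$, the first
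column of $SC^*$ is $w(A)AB$. If $\alpha$ were zero, we would have
$w(\lambda)=C_1AB/\det(I-\lambda A_1)$, and $C_1AB\ne0$ by the assumption on
$c_1$. We can therefore fix $\alpha$ so small that $|w|$ is bounded away from
zero on the closed unit disc, uniformly in the choice of the frequencies.

Suppose that $l_1,\dots,l_i$ have been chosen, and consider the mesh with
$N+1=l:=l_{i+1}$. By \eqref{eq:zeros}, the blocks with indices
$l_{i+1},l_{i+2},\dots$ lie in the null space of $\Pi$. As $S_k\le S$, the
state has no component in blocks other than $l_1,l_2,\dots$. So $\Pi x_k$
and $\tilde x_k$ take values in a fixed subspace of dimension at most $2i$,
and $\sE(\Pi)\ge\sE^*_{2i}$.

Let $g$ run over the real polynomials of degree at most $2i$, and let $|g|$
be the Euclidean norm of the coefficient vector. The sequence $a$ with
$a(\lambda)=(g(\lambda)/w(\lambda),0,\dots,0)^\top$ satisfies
$\norm a\le c|g|$ and $\Gamma a=g(A)AB$. By
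Proposition~\ref{prop:reduction}(iii),
\begin{equation}\label{eq:lacunary}
c\,\sE(\Pi)\ge\min_{|g|=1}\norm{g(A)AB}^2 ,
\end{equation}
with $c$ independent of the frequencies.

Let $B'$ be the component of $B$ in the blocks $l_1,\dots,l_i$, and let $B''$
be its component in the block $l$. In each of the former blocks, the
component of $AB'$ is nonzero and is not an eigenvector, so it is cyclic.
Different blocks have disjoint spectra. Hence $g(A)AB'=0$ only if $g$ is a
constant multiple of the characteristic polynomial of these $i$ blocks, and
that polynomial does not vanish at zero. Consequently there is $e_i>0$,
determined by $l_1,\dots,l_i$, such that
\[
\max\big(\norm{g(A)AB'},\,|g(0)|\big)\ge e_i\qquad\text{whenever }|g|=1 .
\]
We have $\norm{A_l}\to0$ as $l\to\infty$, and
$\norm{A_l^{-1}}\le1+\tau(l\pi+\epsilon)$. So if $|g|=1$, $|g(0)|\ge e_i$,
and $l$ is large, then
\[
\norm{g(A)AB''}\ge\big(e_i-2i\norm{A_l}\big)\norm{AB''}
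\ge c^{-1}e_i\,2^{-i}\,l^{-r-1}.
\]
The blocks are orthogonal. Thus \eqref{eq:lacunary} gives
$\sE(\Pi)\ge e_i'\,l^{-2r-2}$ for all large $l$, where $e_i'>0$ and the
threshold for $l$ are determined by $l_1,\dots,l_i$. Choose $l_{i+1}$ above
this threshold and so large that $\varepsilon_{l_{i+1}-1}\le e_i'$.
\end{proof}

\begin{remark}
The slow rate in Theorem~\ref{thm:sobolev}(ii) is caused by the filter and
not by the dimension. Indeed, $\hat x_k=\Gamma_k\Sigma_k^{-1}Y_k$, and
projecting onto the span of the first $\lfloor n/m\rfloor$ block columns of
$\Gamma_k$ shows that $\sE_n^*\le c\rho^{2n/m}$ for every stable system
\eqref{eq:system}.
\end{remark}

\section{Aalto's example}\label{sec:example}

The system in \cite[Section~5]{Aalto} is \eqref{eq:wave} with a diagonal $U$,
with the profiles
\[
b_1(\xi)=(1-\xi)\sin\pi\xi,\qquad b_2(\xi)=7\xi^2(1-\xi),\qquad
b_3(\xi)=\frac{\sin^26\pi\xi}{\xi},
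\]
and with two position outputs given by $c_1(\xi)=1.4\,(1+\xi)^{-0.7}$ and
$c_2(\xi)=(2-\xi)^{-0.3}$. Since $c_1>0$, both parts of
Theorem~\ref{thm:sobolev} apply to these outputs.

\begin{proposition}\label{prop:example}
For these data, the assumptions of Theorem~\ref{thm:main} hold for every
$\tau>0$, $\epsilon\ge0$, $R>0$, and diagonal $U>0$.
\end{proposition}

\begin{proof}
Assumption (i) is clear, since
$b_3(\xi)=\frac12\int_0^{12\pi}\sin t\xi\,dt$. For (ii), we first compute
$\Theta B$. Let $b$ be one of the profiles, and let $\lambda\ne0$ be small.
By \eqref{eq:nu}, the series $(z,v)=\sum_l\lambda^lT^l(0,b)$ converges with
all derivatives, and $\|z^{(k)}\|_\infty\le c\sigma^k$ for a fixed large
$\sigma$. It solves $(I-\lambda T)(z,v)=(0,b)$, which means that $v=sz$ and
$\mu z-z''=-b/(\lambda\tau)$. Since $|\mu|>\sigma^2$ for small $\lambda$,
iteration gives
\[
-\lambda\tau z=\sum_{k\ge0}\mu^{-k-1}b^{(2k)} .
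\]
Evaluating at the endpoints, we find that $-\lambda\tau\,\Theta B$ has the
columns
\[
F_1=\frac{2\pi}{(\mu+\pi^2)^2}\begin{bmatrix}-1\\1\end{bmatrix},\qquad
F_2=\frac{14}{\mu^2}\begin{bmatrix}1\\-2\end{bmatrix},\qquad
F_3=\begin{bmatrix}0\\\Lambda(\mu)\end{bmatrix},
\]
where
\[
\Lambda(\mu)=\frac12\int_0^{12\pi}\frac{\sin t}{\mu+t^2}\,dt .
\]
The columns $W_i$ of $W$ are meromorphic in $\lambda\in\mathbb C$, because
$A$ is compact. The function $\Lambda$ occurs in only one row of $H$. Hence
\begin{equation}\label{eq:det}
(\lambda\tau)^2\det H(\lambda)=G_0(\lambda)+G_1(\lambda)\Lambda(\mu),
\end{equation}
where $G_0$ and $G_1$ are meromorphic in $\mathbb C$, and
\[
G_0=U_{11}U_{22}\,\frac{28\pi}{\mu^2(\mu+\pi^2)^2}\,\det[W_1\ W_2].
\]

We claim that $G_0\not\equiv0$. We have
$W(\lambda)=\lambda\,CAB+\mathcal{O}(\lambda^2)$ and
\[
(CAB)_{li}=\frac1\tau\iint c_l(\xi)\,\mathcal G(\xi,\xi')\,b_i(\xi')
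\,d\xi\,d\xi' ,
\]
where $\mathcal G$ is the Dirichlet Green function of $\alpha^2-d^2/d\xi^2$
and $\alpha=\sqrt{1+\tau\epsilon}/\tau$. By the composition formula for
determinants (the integral form of the Cauchy--Binet formula, see
\cite{Karlin}), the determinant of the first two columns of $CAB$ is
\[
\frac1{\tau^2}\int_{t_1<t_2}\int_{t_1'<t_2'}
\det[c_l(t_j)]\,\det[\mathcal G(t_j,t_k')]\,\det[b_i(t_k')]\,dt\,dt' .
\]
The functions $c_1,c_2,b_1,b_2$ are positive on $(0,1)$, and the ratios
$c_2/c_1$ and $b_2/b_1=7\xi^2/\sin\pi\xi$ are strictly increasing. So the
first and last determinants are positive. Further,
\[
\mathcal G(\xi,\xi')=
\frac{\sinh\alpha(1-\xi)\,\sinh\alpha(1-\xi')}{\alpha\sinh\alpha}
\min\big(\varrho(\xi),\varrho(\xi')\big),\qquad
\varrho(\xi)=\frac{\sinh\alpha\xi}{\sinh\alpha(1-\xi)},
\]
and $\varrho$ is strictly increasing. For $0<u_1<u_2$, the ratio
$\min(u_2,u)/\min(u_1,u)$ is nondecreasing in $u>0$, and strictly increasing
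on $[u_1,u_2]$. Thus the middle determinant is nonnegative, and it is
positive when $t'$ is close to $t$. This proves the claim.

Suppose now that $\det H\equiv0$. By \eqref{eq:det}, $G_1\not\equiv0$ and
\begin{equation}\label{eq:cont}
\Lambda(s^2+\epsilon s)=-(G_0/G_1)\big((1-\tau s)^{-1}\big)
\end{equation}
for large $|s|$. The right hand side is meromorphic for $s\ne1/\tau$. The
left hand side is holomorphic outside
\[
Z=\{s:\ s^2+\epsilon s\in[-144\pi^2,0]\}.
\]
The set $Z$ is a compact subset of $\R\cup\{\operatorname{Re}s=-\epsilon/2\}$,
so its complement is connected. Also $1/\tau\notin Z$. Therefore
\eqref{eq:cont} holds on the complement of $Z\cup\{1/\tau\}$.

By the Sokhotski--Plemelj formula, $\Lambda$ has a jump of modulus
$\pi|\sin t|/(2t)$ across the real axis at $\mu=-t^2$, for $0<t<12\pi$. At
all but finitely many points of the infinite set $Z$, this jump is nonzero,
the map $s\mapsto\mu$ is locally conformal, and the right hand side of
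\eqref{eq:cont} is continuous. This is a contradiction.
\end{proof}

\section{Conclusions and remarks}

The bound in \cite{Aalto} measures how well $\Pi$ approximates a smooth
state. By \eqref{eq:null}, the filter loses only smooth vectors that $\Pi$
annihilates, and these can be far smaller than the approximation error. For
the wave equation of \cite{Aalto}, this improves $h^2$ to $h^4$ for profiles
in $H_0^1$, and to $(\tau N)^{-2N}e^{o(N)}$ for the profiles actually used
there. Our lower bounds show that neither rate can be improved on the uniform
mesh. In the second case, a different mesh or a different estimate of the
same dimension can gain the factor $(4/e)^{2N}e^{o(N)}$ and no more.

\subsection{On practical computations}

Theorem~\ref{thm:main} is asymptotic, and its term $o(N)$ is not claimed to
be uniform in $\tau$. The simulations in \cite{Aalto} use $\tau=0.01$, and
they take a mesh with $65$ nodes as the true system. The factor
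$(\tau N)^{-2N}$ falls below one only when $N>100$. So the theorem does not
predict the slope $7.06$ found in those simulations. It shows that no such
slope persists when the true system is not discretized in space and
$N\to\infty$.

All our results concern exact conditional expectations. Computing $Q_k$
requires the pseudoinverse of the covariance of $\tilde x_k$, and we make no
claim about rounding errors. Some sensitivity should be expected on the
uniform mesh, since Platte, Trefethen, and Kuijlaars \cite{PTK} showed that
exponentially fast recovery of analytic functions from equispaced samples is
necessarily ill-conditioned.

\subsection{Further work}

We used two outputs in order to match the two boundary values in $\beta$,
which makes $H$ a square matrix. With one output, the filter can store twice
as many past measurements, and we do not know the exact rate. The proofs also
use that $A$ is the inverse of a differential operator. For exact sampling of
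the wave equation $A$ is not compact. Section~\ref{sec:discard} still applies
if $\epsilon>0$, but Section~\ref{sec:wave} would have to be replaced.

\appendix
\section{Auxiliary results}

The following facts are classical in nature. Part (iii) is a crude form of
Kneser's inequality for the factors of a polynomial, see \cite{BE}. We
include the short proofs.

\begin{lemma}\label{lem:poly}
Let $\chi$ be a monic polynomial of degree $p\ge0$ with all zeros in $[0,1]$,
and let $g$ be a polynomial of degree at most $L$.
\begin{itemize}
\item[(i)] If a real function $\psi\in C^D[0,1]$ has $D$ distinct zeros, then
\[
\|\psi^{(k)}\|_\infty\le\frac{\|\psi^{(D)}\|_\infty}{(D-k)!}
\qquad\text{for }0\le k\le D .
\]
\item[(ii)] For $0\le k\le p+L$,
\[
\|(\chi g)^{(k)}\|_\infty\le3\cdot4^L\frac{(p+L)!}{(p+L-k)!}\norm g_\infty .
\]
\item[(iii)] For $0<t\le1$,
\[
\norm\chi_\infty\norm g_\infty\le(2/t)^L\,e^{2(p+L)\sqrt t}\,
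\norm{\chi g}_\infty .
\]
\end{itemize}
\end{lemma}

\begin{proof}
(i): By Rolle's theorem, $\psi^{(k)}$ has $D-k$ distinct zeros. Apply the
remainder formula for polynomial interpolation at these points.

(ii): Write $g=\sum_{l\le L}g_l\mathsf t_l$, where $\mathsf t_l$ is the
Chebyshev polynomial of degree $l$ for $[0,1]$. Then
$|g_l|\le2\norm g_\infty$. The polynomial $\chi\mathsf t_l$ is a constant of
modulus at most $4^l$ times a product of $p+l$ monic linear factors, each
bounded by one on $[0,1]$. So its $k$th derivative is bounded by
$4^l(p+L)!/(p+L-k)!$. Finally, $2\sum_{l\le L}4^l\le3\cdot4^L$.

(iii): We may assume $g\ne0$. Let $|\chi|$ attain its maximum over $[0,1]$ at
$\xi^*$, and let $\mathfrak m$ denote the mean over the complex circle
$|\xi-\xi^*|=t$. For $\alpha\in\mathbb C$,
\[
\exp\mathfrak m\big(\log|\xi-\alpha|\big)=\max(t,|\xi^*-\alpha|)
\ge\frac t2\big(1+|\xi^*-\alpha|\big)
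\ge\frac t2\max_{0\le\xi\le1}|\xi-\alpha| .
\]
Multiplying over the zeros of $g$ gives
$\exp\mathfrak m(\log|g|)\ge(t/2)^L\norm g_\infty$. By subharmonicity,
$\exp\mathfrak m(\log|\chi|)\ge\norm\chi_\infty$. The circle lies in the
closed ellipse $|\xi|+|\xi-1|\le\cosh u$, where $\cosh u=1+2t$ and hence
$0<u\le2\sqrt t$. On this ellipse, Bernstein's growth inequality gives
$|\chi g|\le e^{(p+L)u}\norm{\chi g}_\infty$. These three bounds imply the
claim.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Aalto} A.~Aalto, \emph{Spatial discretization error in Kalman
filtering for discrete-time infinite dimensional systems}, IMA J. Math.
Control Inform. \textbf{35} (2018), suppl.~1, i51--i72; arXiv:1406.7160.

\bibitem{BN} O.~F. Bandtlow and S.~Nivoche, \emph{New solution of a problem
of Kolmogorov on width asymptotics in holomorphic function spaces}, J. Eur.
Math. Soc., DOI 10.4171/JEMS/1148.

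\bibitem{BH} D.~S. Bernstein and D.~C. Hyland, \emph{The optimal projection
equations for reduced-order state estimation}, IEEE Trans. Automat. Control
\textbf{30} (1985), 583--585.

\bibitem{Binev} P.~Binev, A.~Cohen, W.~Dahmen, R.~DeVore, G.~Petrova, and
P.~Wojtaszczyk, \emph{Data assimilation in reduced modeling}, SIAM/ASA J.
Uncertain. Quantif. \textbf{5} (2017), 1--29.

\bibitem{BE} P.~Borwein and T.~Erd\'elyi, \emph{Polynomials and Polynomial
Inequalities}, Springer, 1995.

\bibitem{CT} J.~M. Combes and L.~Thomas, \emph{Asymptotic behaviour of
eigenfunctions for multiparticle Schr\"odinger operators}, Comm. Math. Phys.
\textbf{34} (1973), 251--270.

\bibitem{Geevers} S.~Geevers, \emph{Doubling the convergence rate by pre- and
post-processing the finite element approximation for linear wave problems},
arXiv:1902.07999.

\bibitem{Germani} A.~Germani, L.~Jetto, and M.~Piccioni, \emph{Galerkin
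approximation for optimal linear filtering of infinite-dimensional linear
systems}, SIAM J. Control Optim. \textbf{26} (1988), 1287--1305.

\bibitem{Karlin} S.~Karlin, \emph{Total Positivity}, Vol.~I, Stanford
University Press, 1968.

\bibitem{MT} A.~J. Majda and X.~T. Tong, \emph{Rigorous accuracy and
robustness analysis for two-scale reduced random Kalman filters in high
dimensions}, arXiv:1606.09087.

\bibitem{MR} C.~A. Micchelli and T.~J. Rivlin, \emph{A survey of optimal
recovery}, in Optimal Estimation in Approximation Theory, Plenum, 1977,
1--54.

\bibitem{NWW} F.~J. Narcowich, J.~D. Ward, and H.~Wendland, \emph{Sobolev
bounds on functions with scattered zeros, with applications to radial basis
function surface fitting}, Math. Comp. \textbf{74} (2005), 743--763.

\bibitem{Opmeer} M.~R. Opmeer, \emph{Decay of Hankel singular values of
analytic control systems}, Systems Control Lett. \textbf{59} (2010),
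635--638.

\bibitem{PTK} R.~B. Platte, L.~N. Trefethen, and A.~B.~J. Kuijlaars,
\emph{Impossibility of fast stable approximation of analytic functions from
equispaced samples}, SIAM Rev. \textbf{53} (2011), 308--318.

\bibitem{Widder} D.~V. Widder, \emph{Completely convex functions and Lidstone
series}, Trans. Amer. Math. Soc. \textbf{51} (1942), 387--398.

\end{thebibliography}

\end{document}
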